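# The Value of Communication Between Agents That Share Their Input

Claude

*Autonomous unpublished manuscript*

## Abstract

In debate, voting and concurrent reasoning, several language models read the same input and exchange intermediate results. Existing communication lower bounds for multi-agent Transformers do not apply to these systems, because they require each agent to lack part of the input. We determine what such teams can achieve on a family of compositional tasks, one for every computation graph, in which each node is a lookup in a table given in the context. For every graph, the achievable combinations of agents, latency, tokens, messages and rounds are those of multiprocessor schedules of that graph. Agents and rounds are preserved exactly, messages up to a constant factor, and latency and tokens up to polylogarithmic factors. The result is unconditional and holds on random inputs. It covers hard attention, and softmax attention with bounded weights and a decoding margin. It yields a strict hierarchy in the number of debate rounds, and a task on which any substantial speedup requires nearly as many messages as there are reasoning steps. A second theorem allows free communication between arbitrary constant-depth agents and shows that latency is still at least the length of the longest dependency chain.

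## 1 Introduction

Chain-of-thought (CoT) reasoning lets a Transformer solve harder problems by generating more tokens, but the tokens come one at a time. Multi-agent systems try to spread this work over several models. Some divide the input among the agents. Others give all of it to every agent, as in self-consistency (Wang et al., 2022), debate (Du et al., 2023) and Group Think (Hsu et al., 2025).

Rizvi-Martel et al. (2025) asked which tasks provably benefit from communication and dynamic resource allocation. They analyzed recall, state tracking and $k$-hop reasoning with the input divided among the agents. Their lower bounds on communication, and on the depth of $k$-hop reasoning, rest on that division: an agent must be told what it cannot see. Their Appendix B leaves debate and Group Think outside the framework, and raises the problem of quantifying communication among agents with the same information.

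With a shared input, any agent could solve the task alone, so a message is useful only because it saves computation. Classical communication complexity then gives no bound. Lower bounds on CoT length (Amiri et al., 2025; Tomlinson et al., 2026) limit the total number of tokens, which says nothing about latency once there are more agents than reasoning steps. We therefore ask:

*When every agent sees the whole input, how much faster can a team be than one agent, and how much must it communicate?*

Our contributions are the following.

- We prove that, for every computation graph, a team of Transformers can do essentially no better than assign nodes to agents and forward their values (Theorem 4.1). Speculation, coded messages, different models and adaptive routing gain at most polylogarithmic factors.
- We prove that no team of constant-depth agents beats the longest dependency chain, even with free communication (Theorem 4.2).
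- We derive tight tradeoffs for paths, trees, grids and butterflies (Table 1).

The results concern long contexts. The team may use any fixed polynomial number of agents and tokens in the size $n$ of the graph, and the input length is a larger polynomial.

| Graph ($n$ nodes) | Constraint | Optimal depth |
|---|---|---|
| Any | $w$ agents | $\tilde\Theta(n/w+\text{longest path})$ |
| Any | no messages | $\tilde\Theta(n)$ |
| Path | none | $\tilde\Theta(n)$ |
| Binary tree | $C\le n$ messages | $\tilde\Theta(n/(C+1))$ |
| Binary tree | $R$ rounds | $\tilde\Theta(n^{1/(R+1)})$ |
| $m\times m$ grid | $C\le m^2$ messages | $\tilde\Theta(m^3/(C+m))$ |
| Butterfly | $\varepsilon n/\log n$ messages | $\tilde\Theta(n)$ |
| Butterfly | $2n$ messages | $\tilde\Theta(1)$ |

*Table 1: Optimal depth (latency) when all agents see the entire input. Tildes hide polylogarithmic factors, and $\varepsilon>0$ is a small constant.*

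## 2 Model of Transformers

We measure sizes against a parameter $\lambda$, which will be logarithmic in the input length. Fix integers $L\ge2$ and $c\ge5$. Polynomials written $\mathrm{poly}(\lambda)$ depend only on these constants.

An agent is a causal Transformer with $L$ layers and an alphabet $\Xi$ of at most $2^{c\lambda}$ tokens. The state $y_i^{(0)}$ is the sum of a token embedding and a position embedding. Layer $\ell$ computes

$$y_i^{(\ell)}=\psi_\ell\big(y_i^{(\ell-1)},z_{i,1},\dots,z_{i,H}\big),\qquad z_{i,h}=\sum_{j\le i}a^{\ell,h}_{ij}\,W_V^{\ell,h}y_j^{(\ell-1)},$$

where the weights $a^{\ell,h}_{ij}$ come from the scores $\langle W_Q^{\ell,h}y_i^{(\ell-1)},W_K^{\ell,h}y_j^{(\ell-1)}\rangle$. The prediction at position $i$ is the token with the largest logit in $W_{\rm out}y_i^{(L)}$. We allow two kinds of agents.

A **hard agent** puts all weight on the rightmost position of maximal score and has $H\le c$ heads. Its width, precision and maps $\psi_\ell$ are unrestricted. This is the unique hard attention model used by Rizvi-Martel et al.

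A **soft agent** uses softmax in exact arithmetic. The following are at most $\lambda^c$: its width, its number of heads, the absolute values of all matrix and embedding entries, $\|\psi_\ell(0)\|_\infty$, and the $\ell_\infty$-Lipschitz constant of each $\psi_\ell$. A run counts as correct only if every prediction of a soft agent has logit margin at least $\lambda^{-c}$.

## 3 Formalization of Multi-Agent Systems with Shared Input

**Definition 3.1 (Team).** A team consists of $w$ agents, possibly with different parameters, and a *router*. Each agent's context starts with the input $x$, or with a fixed subsequence of it. Its initial prediction is its identifier. In each step $t=1,\dots,D$:

1. The router chooses which agents are active.
2. It tells each active agent to append either its own latest prediction or a one-token *message* that the router supplies.
3. Each active agent makes a new prediction at the appended position.

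The *transcript* records all predictions. A fixed set of steps are *checkpoints*. The router's decisions at step $t$ are an arbitrary function of $t$ and of the transcript up to the last checkpoint before $t$ (the empty transcript if there is none). The answer is an arbitrary function of the final transcript.

**Definition 3.2 (Complexity of a team).** The *depth* is $D$. The *size* $S$ bounds the total number of appended tokens, and the *communication* $C$ bounds the number of messages. The router respects both bounds on every transcript. The number of *rounds* $R$ is the number of checkpoints.

A broadcast thus counts once per recipient, whereas Rizvi-Martel et al. count it once in total. Our lower bounds extend to distributions over teams by averaging.

**Definition 3.3 (Graph evaluation).** A *computation graph* $\Gamma$ is a simple directed acyclic graph with $n\ge2$ nodes, in-degree at most two, and one sink. Its *span* is the number of nodes on a longest path.

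The input of $\mathrm{Eval}(\Gamma,\lambda,g)$ contains a table for each node $v$, with one *entry* $(v,\alpha)$ for each *address* $\alpha\in(\{0,1\}^\lambda)^{\mathrm{indeg}(v)}$. An entry consists of $g$ strings of $\lambda$ bits, and its *value* is their XOR. The entries are written in a fixed order, one bit per token. Define $\mathrm{val}(v)$ to be the value of the entry of $v$ addressed by the values of its parents. The task is to output $\mathrm{val}(\text{sink})$.

Each node combines recall, to find the entry, with a short state tracking problem, to sum it. The graph describes how these steps depend on each other.

Put $M=2^{\lambda/10}$. Throughout, $\lambda$ is sufficiently large, $n\le M$ and $g\le2^\lambda$, so the input length satisfies $2^\lambda\le N\le2^{4\lambda}$. A team *succeeds* if $w,D,S\le M$ and it is correct with probability at least $1/M$ on a uniformly random input.

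**Definition 3.4 (Schedule).** In a schedule for $\Gamma$, each of $w$ processors evaluates at most one node at each time $1,\dots,T$, and no processor evaluates a node twice. Different processors may evaluate the same node. A set of $R$ times are checkpoints. Processor $a$ may evaluate $v$ at time $\tau$ if, for each parent $u$ of $v$, one of the following holds:

- $a$ evaluated $u$ before $\tau$;
- some processor evaluated $u$ no later than the last checkpoint before $\tau$.

If only the second holds, the pair $(a,u)$ is an *import*. The sink must be evaluated. We call $T$ the *time*, and write $W$ for the number of evaluations and $K$ for the number of imports.

Apart from the checkpoints, this is the model of Papadimitriou and Ullman (1987).

### 3.1 Connection to Applied Works

Self-consistency is the case $C=0$. A debate with $R$ exchanges has $R$ rounds. In a flat map–reduce system, only the manager receives messages. The partitioned protocols of Rizvi-Martel et al. arise, up to constant factors in depth and size, when each agent gets one chunk and the router obeys its send commands.

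Two further designs need a more permissive model. With a *shared cache*, as in Group Think, an appended position may attend to positions that other agents appended in earlier steps. With *re-encoding*, an agent may rebuild its context at every step, placing transcript tokens anywhere among the input tokens, with or without a causal mask. Re-encoding the context counts as a single token of size. Section 4.2 covers both designs.

## 4 Results

### 4.1 General Result: Teams Are Equivalent to Schedules

**Theorem 4.1 (Scheduling theorem).** There are polynomials $g_0(\lambda)$ and $\beta(\lambda)$ such that the following holds for every computation graph $\Gamma$ and every $g\ge g_0$.

1. If a team with parameters $(w,D,S,C,R)$ succeeds on $\mathrm{Eval}(\Gamma,\lambda,g)$, then $\Gamma$ has a schedule with $w$ processors, $R$ checkpoints and
$$T\le\beta D,\qquad W\le\beta S,\qquad K\le(2c+4)\,C.$$
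If agent $a$ never receives more than $r_a$ messages, then processor $a$ has at most $(2c+4)r_a$ imports.
2. If $\Gamma$ has a schedule with parameters $(w,T,W,K,R)$ and $w\le M$, then a team with $w$ agents, $R$ rounds and
$$D\le(\lambda g+4)T,\qquad S\le(\lambda g+4)W,\qquad C=K$$
is correct on every input. Its agents share one Transformer with two layers and one head, which may be hard or soft. Its router only forwards tokens according to a fixed plan.

*Sketch of proof (full proof in Appendices A.2 and A.3).* A team has exponentially many possible transcripts, but its heads can put only quasipolynomially many different queries to the input. One random restriction turns all these queries into shallow decision trees and leaves every table value uniform. From then on, agents see the input only through a few lookups per token.

We let a processor evaluate $v$ when its agent first looks up the correct entry of $v$. This is a valid schedule, because the correct address cannot be guessed. A compression argument shows that $r$ messages, however they are coded, let an agent use only $O(r)$ values that it has not looked up itself. ∎

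In the consequences below, $\lambda=\lceil b\log_2 n\rceil$ for any constant $b\ge20$, and $g$ is a sufficiently large polynomial in $\lambda$. Then $M\ge n^{b/10}$ and $N=\mathrm{poly}(n)$. The *optimal depth* is the least depth of a successful team that meets the stated constraint.

### 4.2 Unrestricted Communication and Multi-Hop Reasoning

Call a Boolean function of $x$ *shallow* if it has an unbounded fan-in AND/OR/NOT circuit of constant depth and size $2^{\mathrm{poly}(\lambda)}$. A *circuit team* runs for $D$ steps. In each step it evaluates a list of shallow functions, chosen arbitrarily on the basis of all earlier results. Its answer is any function of the results. This model has free communication and no particular architecture.

**Theorem 4.2 (Span theorem).** Fix the constant and the polynomial in the definition of shallow. There is a polynomial $g_0(\lambda)$ such that the following holds for every $\Gamma$ and every $g\ge g_0$. Suppose a circuit team takes $D\le M$ steps, evaluates at most $q\le M^2$ functions in total, and computes $\mathrm{Eval}(\Gamma,\lambda,g)$ with probability at least $1/M$. Then
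$$D\ge\mathrm{span}(\Gamma)\qquad\text{and}\qquad q\ge n/\mathrm{poly}(\lambda).$$

Unrolling the team gives a circuit of polynomial depth, so the usual constant-depth bounds do not apply. The proof of Theorem 4.1 does not apply either, because the team can choose among exponentially many circuits.

*Sketch of proof (full proof in Appendix A.4).* We track the entries whose resampling would change the transcript. There are few of them. Suppose that step $t$ is sensitive to the correct entry of $v$, while the earlier steps are insensitive to the correct entry of a parent $u$. Picking a random sensitive entry then predicts $\mathrm{val}(u)$ by a shallow computation. This is impossible, since $\mathrm{val}(u)$ consists of parities. ∎

**Proposition 4.3 (Work and span).** For every $\Gamma$, the optimal depth with $w\le M$ agents is $\tilde\Theta(n/w+\mathrm{span}(\Gamma))$. This remains true with shared caches or re-encoding.

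For a path, the sums inside the entries can be written as further hops. This gives a statement about ordinary $k$-hop reasoning, where the input lists $N$ facts $f(x)=y$ and the query is a composition of $k$ relations.

**Proposition 4.4 ($k$-hop reasoning).** Let $k,w\le N^{1/100}$ and $\lambda=\lfloor\frac13\log_2N\rfloor$. Every team of $w$ agents that answers all $k$-hop queries on $N$ facts has depth $\tilde\Omega(k)$. This holds even if every agent sees every fact, and with shared caches or re-encoding.

So multi-hop reasoning stays sequential when the partition of the facts is removed.

### 4.3 Tree Aggregation

The complete binary tree is the graph of divide-and-conquer protocols for state tracking.

**Proposition 4.5.** For every $\Gamma$, a successful team has $D(C+1)=\tilde\Omega(n)$. For the complete binary tree, the optimal depth is:

1. $\tilde\Theta(n/(C+1))$ with $C\le n$ messages;
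2. $\tilde\Theta(n^{1/(R+1)})$ with $R$ rounds;
3. $\tilde\Theta(\sqrt n)$ if only one fixed agent receives messages.

For every constant $R$, one more round therefore gives a polynomial speedup. Within the budget $M$, more agents and longer messages cannot replace that round.

### 4.4 Grids and Butterflies

In the $m\times m$ grid, node $(i,j)$ has parents $(i-1,j)$ and $(i,j-1)$ where these exist. This is the graph of dynamic programs such as edit distance.

**Proposition 4.6.** For the $m\times m$ grid and $C\le m^2$ messages, the optimal depth is $\tilde\Theta(m^3/(C+m))$.

By the *butterfly* we mean the graph of the fast Fourier transform on $m$ points, with its $m$ outputs joined by a binary tree. It has $n=\Theta(m\log m)$ nodes.

**Proposition 4.7.** There is a constant $\varepsilon>0$ such that the optimal depth for the butterfly is $\tilde\Theta(n)$ with $\varepsilon n/\log n$ messages, and $\tilde\Theta(1)$ with $2n$ messages.

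Propositions 4.3–4.7 are proved in Appendix A.5.

> **Tradeoffs for shared input.** To run $s$ times faster than one agent, for $s$ above a polylogarithmic threshold, a team needs:
> 1. $\tilde\Theta(s)$ messages on the tree ($s\le n$);
> 2. $\tilde\Theta(s\sqrt n)$ messages on the grid ($s\le\sqrt n$);
> 3. $\tilde\Theta(n)$ messages on the butterfly ($s\le n$).
>
> On the path, no amount of communication suffices.

## 5 Discussion and Conclusion

For graph evaluation, whether communication helps is a combinatorial property of the graph. Communication can be essential even when no agent has private information. When the graph is known in advance, dynamic allocation of agents gains at most polylogarithmic factors over a fixed plan.

**Relationship to Self-Consistency.** Rizvi-Martel et al. show that majority voting with logarithmic chains needs $2^{N^{\Omega(1)}}$ agents for parity. Mirtaheri et al. (2025) separate long chains from voting in two ways: for chains of constant length, assuming that logspace is not contained in $\mathsf{TC}^0$, and for longer chains in a query model that they adopt as a heuristic abstraction. For our agents and tasks, Lemma A.4 proves that a query abstraction is sound. The resulting bounds allow polynomially long chains and arbitrary interaction.

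**Implications for Protocol Design.** A single manager limits the speedup on trees to about $\sqrt n$. This proves, for our tasks, the bottleneck that led Rizvi-Martel et al. to recommend hierarchical aggregation. The butterfly shows that short summaries between agents can be useless on a highly parallel task. Such tasks call for exchange at the level of individual reasoning steps.

**Relation to Parallel Computing and Pebbling.** The scheduling bounds used here are classical in substance: work and span (Brent, 1974), the grid tradeoff (Papadimitriou and Ullman, 1987), and communication for trees and Fourier transforms (Hong and Kung, 1981; Aggarwal et al., 1990). They assume that an algorithm follows the graph and moves whole values. Zhao et al. (2026) relate the context traffic of agent harnesses to red–blue pebbling, in a model with one block per vertex. Our contribution is to prove that Transformer teams must behave like such algorithms.

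Extracting a pebbling from oracle queries by compression is due to Dwork et al. (2005), and was developed by Alwen and Serbinenko (2015) and Blocki et al. (2018). Chung et al. (2020) use compression to bound rounds of massively parallel computation. These works assume a random oracle. Lemmas A.5 and A.6 adapt their method, with the oracle replaced by an input that every agent can attend to in full.

Restrictions were applied to hard attention by Hahn (2020) and Amiri et al. (2025). Protecting values from a restriction by parities goes back to Andreev (1987). The resampling in Theorem 4.2 is in the spirit of the hybrid argument of Bennett et al. (1997).

**Limitations and Future Work.** The tasks use arbitrary tables, and a specific operation such as addition may allow shortcuts that its graph does not show. The token budget is polynomially smaller than the input. Some such limit is necessary, since about $N$ agents can evaluate a path in polylogarithmic depth by pointer doubling. We have not optimized the exponents.

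We do not cover softmax agents with unrestricted weights, or sampled decoding without a margin. The techniques of Chen et al. (2024) may be relevant to the former. We also leave open whether the communication bound of Theorem 4.1 holds under re-encoding.

## A Proofs

### A.1 Notation and Tools

Write $Q=2^\lambda=M^{10}$. The *true entry* $e_v$ of a node $v$ is the entry addressed by the values of its parents. Its location depends only on the tables of proper ancestors of $v$. This gives the following observation.

(∗) If the entries are independent, then conditioning on the location of $e_v$ and on all other entries does not change the distribution of the entry at that location.

A $p$-random restriction $\rho$ leaves each bit free with probability $p$ and otherwise sets it uniformly, independently across bits. We write $\mathrm{DT}$ for decision tree depth. We use two published results.

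**Fact A.1** (Håstad, 2014; in this form, Rossman, 2019, and Harsha et al., 2023). If $f$ has a circuit of depth $d+1$ and size $Z\ge2$, then $\Pr[\mathrm{DT}(f|_\rho)\ge t]\le(p\cdot O(\log Z)^d)^t$ for every integer $t\ge1$.

For shallow functions, a suitable $p=1/\mathrm{poly}(\lambda)$ therefore gives
$$\Pr[\mathrm{DT}(f|_\rho)\ge t]\le2^{-t}.\tag{1}$$

**Fact A.2** (Ajtai and Ben-Or, 1984; Ajtai, 1993). For every constant $b$, circuits of constant depth and size $\mathrm{poly}(m)$ can output the number of ones among $m$ bits, up to a factor $1\pm(\log m)^{-b}$.

We also use that any function of $\mathrm{poly}(\lambda)$ shallow bits is shallow, by writing it as a DNF. Since $N\le2^{4\lambda}$, none of the polynomial bounds below depends on $g$.

### A.2 From Teams to Schedules (Theorem 4.1, Part 1)

**Lemma A.3 (Probes).** There is a family of $2^{\mathrm{poly}(\lambda)}$ shallow functions, called *probes*, with the following property. Each agent can be replaced by a deterministic algorithm with private memory that accesses $x$ only by adaptively evaluating $\mathrm{poly}(\lambda)$ probes per appended token. The algorithm makes the agent's prediction, provided the margin holds in the case of a soft agent.

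*Proof.* By causality, the states at input positions depend only on $x$.

*Hard agents.* We follow Hao et al. (2022). The *record* of a position at layer $0$ is its index and its token. Its record at layer $\ell$ consists of its own record at layer $\ell-1$ and those of the $H$ positions it attends to. A record has $O(\lambda)$ bits and determines the state.

Whether a head prefers one position to another is a function of three records. A position wins if it wins all its comparisons. By induction on the layer, the records of input positions are shallow.

For each agent, layer, head and possible record of the querying position, take as probes the bits of the record of the best input position. There are $2^{O(\lambda)}$ such probes. The algorithm stores the records of its appended positions. For each head, it obtains the best input position from the probes and compares it with the appended positions.

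*Soft agents.* Attention outputs are convex combinations, so by induction all states, scores and values are bounded by $\mathrm{poly}(\lambda)$. Consider an approximate computation that finds each head's output to within $\gamma$ and rounds every state to the grid of spacing $\gamma$. Let $\delta_\ell$ be the largest error at layer $\ell$ over all positions. Since
$$\|\mathrm{softmax}(s)-\mathrm{softmax}(s')\|_1\le2\|s-s'\|_\infty,$$
we have $\delta_\ell\le\mathrm{poly}(\lambda)(\delta_{\ell-1}+\gamma)$ as long as $\delta_{\ell-1}\le1$. A suitable $\gamma=1/\mathrm{poly}(\lambda)$ thus changes each logit by less than $\lambda^{-c}/2$. A rounded state has $\mathrm{poly}(\lambda)$ bits.

One coordinate of a head's output equals
$$\frac{\sum_j e^{s_j}(v_j+B)}{\sum_j e^{s_j}}-B,$$
where $B=\mathrm{poly}(\lambda)$ is at least $1+\max_j|v_j|$. It suffices to find both sums with relative error $\gamma/(8B)$. Each term is a function of two rounded states and lies between $e^{-\mathrm{poly}(\lambda)}$ and $e^{\mathrm{poly}(\lambda)}$. Sort the terms into $\mathrm{poly}(\lambda)$ sufficiently narrow geometric buckets, and count each bucket by Fact A.2, padded to length $2^{\Theta(\lambda)}$. These approximate counts determine the sums to the required accuracy. By induction on the layer, the rounded states of input positions are shallow.

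For each agent, layer, head, sum and possible rounded state of the querying position, take as probes the bits of the approximate bucket counts over the input positions. There are $2^{\mathrm{poly}(\lambda)}$ such probes. The algorithm stores the rounded states of its appended positions and adds their terms itself. ∎

A *lookup* names an entry and returns all its bits.

**Lemma A.4 (Lookups).** For suitable polynomials $g_0,\beta$ and all $g\ge g_0$, a successful team admits a restriction $\rho$ with the following properties for a uniform input consistent with $\rho$.

1. The entries are independent, and their values are uniform.
2. Each agent can be replaced by a deterministic algorithm that makes at most $\beta$ lookups per appended token.
3. The resulting team is correct with probability at least $1/(2M)$.

*Proof.* Replace the agents as in Lemma A.3. This does not decrease the probability of a correct run. Choose $p$ so that (1) holds for all probes. By a union bound, with probability at least $1-2^{-\lambda}$ all restricted probes have decision trees of depth $\mathrm{poly}(\lambda)$. Each query of such a tree is answered by one lookup, which gives property 2.

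Each bit of a value is the parity of its own $g$ input bits. If $g\ge5\lambda/p$, all these parities keep a free bit, except with probability $Ne^{-pg}\le2^{-\lambda}$. This gives property 1.

A random restriction followed by a uniform completion is a uniform input. So some $\rho$ with properties 1 and 2 has success probability at least $1/M-2^{1-\lambda}\ge1/(2M)$. ∎

Fix this $\rho$ and these lookup algorithms for the rest of the subsection.

**Lemma A.5 (Order).** Except with probability $(n\beta S+1)/Q$, both of the following hold.

1. Suppose agent $a$ looks up $e_v$ in step $t$, and $u$ is a parent of $v$. Then $a$ has looked up $e_u$ earlier, or some agent did so no later than the last checkpoint before $t$.
2. If the answer is correct, some agent has looked up $e_{\rm sink}$.

*Proof.* Fix $u$ and condition as in (∗), so that $\mathrm{val}(u)$ is uniform. Consider the *dummy run*, in which the content of $e_u$ is replaced by a fixed string consistent with $\rho$. This run is determined by the conditioning. Let $Y$ be the set of $u$-components of the addresses that it looks up in tables of children of $u$. Then $|Y|\le\beta S$.

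Suppose statement 1 fails for this $u$ and some $a,t,v$. Nobody looks up $e_u$ up to the last checkpoint before $t$, so the real and dummy runs agree until then. The router therefore gives the same instructions in both runs through step $t$. Agent $a$ has not looked up $e_u$, so it makes the same lookups in both runs, up to and including this lookup of $e_v$. Hence $\mathrm{val}(u)\in Y$, which has probability at most $\beta S/Q$. Sum over $u$.

For statement 2, let $u$ be the sink. If $e_u$ is never looked up, the answer is that of the dummy run. This equals $\mathrm{val}(u)$ with probability at most $1/Q$. ∎

An agent *guesses* $u$ if it looks up the true entry of a child of $u$ without having looked up $e_u$ before.

**Lemma A.6 (Guesses need messages).** Except with probability $4w2^{-\lambda/2}$, every agent that receives $r$ messages guesses at most $(2c+4)r$ nodes.

*Proof.* An *inbox* is a list of messages together with their positions among an agent's appended tokens. There are at most $(D|\Xi|)^r\le2^{(c+1)\lambda r}$ inboxes with $r$ messages.

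Fix an agent and an inbox. Its *solo run* appends $D$ tokens, taking the listed ones from the inbox and all others from its own predictions. This is a deterministic algorithm with at most $\beta D$ lookups. The agent's real run is a prefix of the solo run for its real inbox. Let $U$ be the set of nodes guessed in the solo run. We claim that
$$\Pr[|U|=j]\le(n\beta D/Q)^j.\tag{2}$$

Generate the input from three independent objects:

- a uniform input $x^0$ consistent with $\rho$;
- for each entry $e$ and each $z\in\{0,1\}^\lambda$, a content $X_{e,z}$, uniform among those that are consistent with $\rho$ and have value $z$;
- uniform values $y_v\in\{0,1\}^\lambda$ for all nodes $v$.

For each $v$, let $e$ be the entry of $v$ addressed by the $y$-values of its parents, and overwrite it in $x^0$ by $X_{e,y_v}$. Going through the nodes in topological order shows that the result has the right distribution and that $\mathrm{val}(v)=y_v$.

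Fix $x^0$ and $X$. For $u\in U$, let $i_u$ be the index of the first lookup that guesses $u$. We recover $y$ from the pairs $(u,i_u)$ and the values $y_v$ for $v\notin U$, by replaying the solo run.

Before answering lookup $i$, read $y_u$ from its address for every $u$ with $i_u=i$. Say the lookup is $e=(v,\alpha)$. If the values of all parents of $v$ are now known and form $\alpha$, answer $X_{e,y_v}$. Otherwise answer from $x^0$.

This replay is faithful. If $e\ne e_v$, the test fails and $x^0$ gives the right answer. Suppose $e=e_v$. Every parent $u\in U$ has $i_u\le i$: either this lookup guesses $u$, or $e_u$ was looked up earlier and the guess came earlier still. So the test succeeds. If $v\in U$, its guess precedes every lookup of $e_v$, so $y_v$ is known as well.

At the end all of $y$ is known. Thus at most $(n\beta D)^jQ^{n-j}$ vectors $y$ have $|U|=j$, which proves (2).

Since $n\beta D\le Q^{1/2}$, we get $\Pr[|U|\ge j]\le2\cdot2^{-\lambda j/2}$. Put $j=(2c+4)r+1$ and sum over agents and inboxes:
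$$w\sum_{r\ge0}2^{(c+1)\lambda r}\cdot2\cdot2^{-(c+2)\lambda r-\lambda/2}\le4w2^{-\lambda/2}.\qquad∎$$

*Proof of Theorem 4.1, part 1.* The exceptional probabilities in Lemmas A.5 and A.6 sum to less than $1/(2M)$. So there is an input on which the answer is correct and both conclusions hold. Consider the run on this input.

If agent $a$ first looks up $e_v$ in its $j$-th lookup of step $t$, let processor $a$ evaluate $v$ at time $\beta(t-1)+j$. Replace each checkpoint $t$ by $\beta t$. By Lemma A.5, this is a schedule. It has time at most $\beta D$ and at most $\beta S$ evaluations. The imports of processor $a$ are exactly the nodes that agent $a$ guesses, and Lemma A.6 bounds their number. ∎

### A.3 From Schedules to Teams (Theorem 4.1, Part 2)

A *state token* $(a,\alpha,z)$ holds an agent identifier, a $2\lambda$-bit address and a $\lambda$-bit accumulator. The initial prediction is $(a,0,0)$. A message is a tagged copy of a state token. Each time unit of the schedule becomes a phase of $\lambda g+4$ steps, and its checkpoints move to the ends of the corresponding phases.

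To evaluate $v$, agent $a$ first copies the value of each parent into $\alpha$.

- If it has computed or received that value before, it appends its state and reads the position that holds the value.
- Otherwise it appends its state and then receives the prediction with which another agent finished evaluating that parent. At the message position, it reads its own state from the preceding position.

It then reads the $\lambda g$ bits of the entry $(v,\alpha)$, one per step, and accumulates their XOR in $z$, starting from zero. Its last prediction holds $\mathrm{val}(v)$. This prediction is the first token it appends in its next evaluation.

The schedule is fixed, so the positions of stored values and the forwarding plan do not depend on $x$. Each import costs one message, and the forwarded prediction was made by the last checkpoint. This gives the stated costs.

In every step, the current token and position determine one target position. Together with the token at the target, they determine the prediction. Encode tokens and positions as $\pm1$ vectors of length $O(\lambda)$, and let $\psi_1$ compute the code of the target. The head in layer 2 scores each position by $3\lambda$ times the inner product of its code with the target's code.

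Hard attention retrieves the target exactly. For softmax, the score gap is at least $6\lambda$ and there are at most $2^{5\lambda}$ positions. The retrieved code is therefore within $1/2$ of the right one, and doubling and clipping to $[-1,1]$ makes it exact. Then $\psi_2$ computes the code of the prediction.

Any map between sign vectors is $1$-Lipschitz in $\ell_\infty$, and extends coordinatewise to a bounded $1$-Lipschitz map on the whole space. Taking inner products with token codes as logits gives margin at least $2$. So the conditions on soft agents hold. ∎

### A.4 Proof of the Span Theorem (Theorem 4.2)

Let $\Pi_t(x)$ be the results of the first $t$ steps. Draw $x$ and $\tilde x$ independently and uniformly. Let $x^e$ be $x$ with entry $e$ replaced by its content in $\tilde x$. True entries always refer to $x$. Call $e$ *touched* if $\Pi_D(x^e)\ne\Pi_D(x)$.

Choose $p=1/\mathrm{poly}(\lambda)$ so that (1) holds for all shallow functions constructed below, and let $g\ge24\lambda/p$. Put $s=\lceil(q+\lambda)/p\rceil$, so that $s\le M^3$.

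**Step 1: Except with probability $2^{1-\lambda}$, fewer than $s$ entries are touched.**

Let $f$ be shallow. For a bit vector $z$ indexed by entries, let $h(z)$ be the value of $f$ on the input that takes entry $e$ from $\tilde x$ if $z_e=1$ and from $x$ otherwise. For fixed $x$ and $\tilde x$, the function $h$ is shallow. By symmetry, $|\{e:f(x^e)\ne f(x)\}|$ has the same distribution as the sensitivity of $h$ at a uniform $z$.

Obtain a $p$-random restriction by freeing each coordinate of $z$ with probability $p$. If the sensitivity at $z$ is at least $s$, then with probability at least $1/2$ we free at least $q+\lambda$ sensitive coordinates, by the binomial median bound. In that case the restricted function has decision tree depth at least $q+\lambda$. By (1),
$$\Pr\big[|\{e:f(x^e)\ne f(x)\}|\ge s\big]\le2^{1-q-\lambda}.$$

There are at most $2^q$ final transcripts. The indicator of each is an AND of at most $q$ shallow functions, and so is shallow. A union bound over these indicators proves the claim.

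**Step 2: Shallow events cannot predict the value of an entry.**

Let $\xi$ be a uniform entry content, $f(\xi)\in\{0,1\}$ shallow, and $\chi$ a $\pm1$-valued parity of at least $g$ bits of $\xi$. If a restriction leaves at least $3\lambda$ of these bits free and $\mathrm{DT}(f|_\rho)<3\lambda$, then $f\chi$ has conditional mean zero. By (1) and a Chernoff bound,
$$|\mathbb E[f\chi]|\le2^{-3\lambda}+e^{-3\lambda}\le Q^{-2}.$$

Expanding the indicator of $\mathrm{value}(\xi)=y$ in characters gives $\Pr[f=1,\ \mathrm{value}(\xi)=y]\le\Pr[f=1]/Q+Q^{-2}$. Hence, for disjoint shallow events $B_y$ indexed by $y\in\{0,1\}^\lambda$,
$$\Pr\big[B_{\mathrm{value}(\xi)}\text{ occurs}\big]\le2/Q.\tag{3}$$

**Step 3: The team advances by at most one level per step.**

The *level* of $v$ is the number of nodes on a longest path ending at $v$. Let $G_t$ be the event that $\Pi_t(x^{e_v})=\Pi_t(x)$ for all $v$ of level greater than $t$. The event $G_0$ always holds.

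Fix $t\ge1$, a node $v$ of level greater than $t$, and a parent $u$ of $v$ of level at least $t$. Let $F_{t,v}$ be the event that all of the following hold:

- fewer than $s$ entries are touched;
- $G_{t-1}$ holds;
- $\Pi_t(x^{e_v})\ne\Pi_t(x)$.

We show that $\Pr[F_{t,v}]\le2s/Q$.

Condition on $\tilde x$ and, as in (∗), on all of $x$ except the content $\xi$ of $e_u$. Then $\xi$ is uniform and $x^{e_u}$ is fixed. So $\pi=\Pi_{t-1}(x^{e_u})$ is fixed, and so is the list $\Phi$ of functions that the team evaluates after seeing $\pi$. Define
$$I(\xi)=\{e\text{ in the table of }v:\ \Phi(x^e)\ne\Phi(x)\}.$$
For each $e$, membership in $I$ is a shallow function of $\xi$.

Suppose $F_{t,v}$ occurs. Applying $G_{t-1}$ to $u$ and to $v$ gives $\pi=\Pi_{t-1}(x)=\Pi_{t-1}(x^{e_v})$. Hence $e_v\in I$. Moreover, every $e\in I$ is touched: the run on $x^e$ either departs from $\pi$ earlier, or evaluates $\Phi$ and departs at step $t$. Hence $|I|<s$.

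Draw an independent uniform ordering of the table of $v$. Let $B_y$ be the event that $I$ is nonempty and the address of its first element has $u$-component $y$. For each fixed ordering, these events are disjoint and shallow in $\xi$. On $F_{t,v}$, the first element is $e_v$ with probability at least $1/s$, and then $B_{\mathrm{value}(\xi)}$ occurs. By (3), $\Pr[F_{t,v}]/s\le2/Q$.

If fewer than $s$ entries are touched and $G_D$ fails, consider the first $t$ at which $G_t$ fails. Then some $F_{t,v}$ occurs. The total probability of this is at most $2Dns/Q\le2M^{-5}$.

**Step 4: A correct run touches every true entry, except with probability $M^{-3}$.**

Fix $u$ and condition as in Step 3. If $e_u$ is not touched, the answer equals the answer on $x^{e_u}$, which is fixed. So the probability that the run is correct and $e_u$ is untouched is at most
$$\mathbb E\max_y\Pr_\xi[\mathrm{val}(\text{sink})=y]\le\sqrt\kappa.$$
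Here $\kappa$ is the probability, over the whole input, that two independent contents of $e_u$ give the same value at the sink.

Follow a path from $u$ to the sink. The two values at $u$ coincide with probability $1/Q$. If the values at a node differ, the next node on the path gets two different addresses. Its table is independent of these addresses, so its two values coincide with probability $1/Q$. Thus $\kappa\le n/Q$. Summing over $u$ gives $n\sqrt{n/Q}\le M^{-3}$.

**Conclusion.** The exceptional probabilities sum to less than $1/M$. So for some $x$ and $\tilde x$, fewer than $s$ entries are touched, all $n$ true entries are touched, and $G_D$ holds. The first two facts give $n<s$ and $q\ge1$, so $q\ge n/\mathrm{poly}(\lambda)$. The last two show that the sink has level at most $D$. ∎

### A.5 Proofs of the Consequences

**Proof of Proposition 4.3.** Make every time a checkpoint, and evaluate the nodes level by level, $w$ at a time. This takes time at most $n/w+\mathrm{span}(\Gamma)$ and has at most $2n$ imports. Theorem 4.1 turns it into a team.

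For the lower bound, we simulate a team of depth $D$ and size $S$ by a circuit team with $D$ steps and $q=S\cdot\mathrm{poly}(\lambda)\le M^2$.

With re-encoding, fixing the transcript fixes every token in an agent's context apart from those of $x$. The argument of Lemma A.3 for input positions does not use the mask, so it applies to this whole context. The bits of the simulated prediction are therefore shallow.

With ordinary or shared caches, let the circuit team keep all probe answers, and include the agent's identifier in each record. The earlier answers determine the records or rounded states at all appended positions. The next forward pass of an agent receives $\mathrm{poly}(\lambda)$ answers. Each is an OR, over the possible answer strings, of an AND of probes and their negations. So each is shallow.

Theorem 4.2 now gives $D\ge\mathrm{span}(\Gamma)$ and $S=\tilde\Omega(n)$. We may take $S\le wD$, which completes the proof. ∎

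**Proof of Proposition 4.4.** We may assume $D<k$, so that $S\le wk\le M$. Let $g$ be a sufficiently large polynomial in $\lambda$, and let $\Gamma$ be a path with $n=\lfloor k/(g+1)\rfloor$ nodes. If $n<2$, the claim is trivial.

Given an input $x$ of $\mathrm{Eval}(\Gamma,\lambda,g)$, take as entities the pairs $(\alpha,z)$ of $\lambda$-bit strings. For each node $v$ and each $j\le g$, define
$$f_{v,j}(\alpha,z)=\big(\alpha,\ z\oplus\text{the $j$-th string of entry }(v,\alpha)\big),$$
where the first node uses its only entry. Also define $f_0(\alpha,z)=(z,0)$.

Start at $(0,0)$ and apply $f_{v,1},\dots,f_{v,g},f_0$ for each node in order. The result is $(\mathrm{val}(\text{sink}),0)$. Pad the query to $k$ hops with an identity relation. There are at most $(k+2)Q^2\le N$ facts, and we pad with unused ones.

Each token of this instance depends on at most $\lambda$ bits of $x$, so its bits are shallow. The simulations in the previous proof therefore still give a circuit team on $x$. By Theorem 4.2, $D\ge n=\tilde\Omega(k)$. ∎

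By Theorem 4.1, it suffices to prove the remaining propositions for schedules.

**Proof of Proposition 4.5.** Choose a processor that evaluates the sink and, for each import $(a,u)$, a processor that evaluates $u$. If a chosen processor evaluates $v$, then each parent of $v$ is also evaluated by a chosen processor. So these at most $K+1$ processors evaluate every node, and $T(K+1)\ge n$.

For the matching bound on the tree, give one processor to each of the $2^j$ subtrees at distance $j$ from the root, with $j$ maximal subject to $2^j\le C+1$. Merging the results in pairs takes $2^j-1$ imports, and the total time is $O(n/(C+1)+\log n)$.

For statement 2, the checkpoints divide time into phases $0,\dots,R$. We claim that a node evaluated in phase $i$ has a subtree of at most $(3T)^{i+1}$ nodes. Up to that evaluation, its processor has made at most $T$ evaluations and $2T$ imports. Each import was evaluated in an earlier phase, so there are none when $i=0$. By induction, the subtree has at most $T+2T(3T)^i\le(3T)^{i+1}$ nodes. Hence $T\ge n^{1/(R+1)}/3$.

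Conversely, we may assume $R\le\log_2n$. Cut the tree into $R+1$ horizontal slabs of nearly equal height, and give each component its own processor. This takes time $O((R+1)n^{1/(R+1)})$.

For statement 3, a processor with no imports can evaluate only nodes whose subtrees have at most $T$ nodes. If only one processor imports, it follows that $n\le T+2T^2$. The schedule with two slabs matches this bound. ∎

**Proof of Proposition 4.6.** This is the tradeoff of Papadimitriou and Ullman, and we include a proof for our definitions.

For the upper bound, cut the grid into $w=\min\{m,\lfloor C/m\rfloor+1\}$ vertical strips and process the rows in a pipeline. This uses $(w-1)m\le C$ imports and time $O(m^2/w)=O(m^3/(C+m))$.

For the lower bound, put $\ell=\lfloor m^2/(100(K+m))\rfloor$. If $\ell<4$, the bound $T\ge m$ suffices. Otherwise, place an $h\times h$ array of $\ell\times\ell$ tiles in the grid, where $h=\lfloor m/\ell\rfloor\ge m/(2\ell)$. Call a node *imported* if some processor imports it, and call a tile *light* if it has fewer than $\ell/4$ imported nodes. At most $4K/\ell\le h^2/2$ tiles are not light. So some diagonal of the array, running from upper left to lower right, contains at least $h/4$ light tiles.

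In a light tile, one of the last $\lceil\ell/2\rceil$ rows has no imported node. Consider the processor that first evaluates the last node of this row. It must already have evaluated the rest of the row itself. It must also have evaluated everything above the row in each column of the tile that has no imported node. This amounts to at least $\ell^2/4$ evaluations.

These evaluations lie between the first evaluations of the tile's upper left and lower right corners, inclusive. Along a diagonal, these time intervals are disjoint. Hence $T\ge h\ell^2/16\ge m\ell/32=\Omega(m^3/(K+m))$. ∎

**Proof of Proposition 4.7.** The span is $O(\log n)$, so the schedule from Proposition 4.3 with $w=n$ takes time $O(\log n)$ with at most $2n$ imports. One processor takes time $n$ with no imports. It remains to show that $T\le m/2$ implies $K\ge m/2$.

The Fourier transform graph has exactly one path from each source to each of its $m$ outputs. Each of its nodes lies on exactly $m$ of these paths.

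Suppose processor $a$ evaluates $o_a$ outputs. It evaluates at most $m/2$ sources. So at least $o_am/2$ paths lead from a source that it does not evaluate to an output that it does. On each such path, the last node that $a$ does not evaluate is an import of $a$. Each import lies on at most $m$ of the paths, so $a$ has at least $o_a/2$ imports. Since $\sum_ao_a\ge m$, we get $K\ge m/2$. ∎
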